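\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}

\newcommand{\ep}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\De}{\varDelta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PP}{\mathbf{P}}

\begin{document}

\title{{\bf Dimension-Free Robust Estimation for\\ Bounded Quasi-Concave Quantities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sample reuse estimates the extreme mean values of an uncertain quantity at a
cost proportional to the dimension $d$ of the uncertainty. We remove this
dependence for quantities in $[0,1]$ that are quasi-concave or quasi-convex in
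the uncertainty. For every norm, accuracy $\ep$ over the radii in $[r/\ka,r]$,
$\ka\ge2$, is reached at fixed confidence with an expected number of
simulations of order $\ep^{-2}+\min\{d,\ep^{-1}\}\,\ep^{-1}\ln\ka$, up to
logarithmic factors that do not depend on $d$. For the maximum norm, every
adaptive algorithm needs this order. The main ingredient is a sharp inequality:
$\mu(K\setminus tK)\le(t-1)(\frac12-\mu(K))_+$ for every convex set $K$, every
$t\ge1$ and every probability measure $\mu$ with an even log-concave density.
\end{abstract}

\section{Introduction}

Consider a quantity $q(\V,\boldsymbol{\De})$, where $q$ is a Borel function
with values in $[0,1]$, the random vector $\V$ has a known distribution, and
the uncertainty $\boldsymbol{\De}\in\R^d$ is independent of $\V$. Fix a norm on
$\R^d$, let $\U$ be uniform over its unit ball and independent of $\V$, and put
\[
\M(\rho)=\E[q(\V,\rho\,\U)].
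\]
Suppose we know only that $\|\boldsymbol{\De}\|\le r$ and that the density of
$\boldsymbol{\De}$ is a nonincreasing function of the norm. Following Barmish,
Lagoa and Tempo \cite{BL,BLT}, Chen \cite{Chen} bounds the mean of the quantity
by the infimum and the supremum of $\M$ over the radii up to $r$. In
computations the radii are confined to an interval $[r/\ka,r]$, so the targets
are
\[
\underline{\M}=\inf_{r/\ka\le\rho\le r}\M(\rho),\qquad
\overline{\M}=\sup_{r/\ka\le\rho\le r}\M(\rho).
\]

The sample reuse method of \cite{Chen,CZA1,CZA2} supplies $N$ samples at every
point of an arbitrarily fine grid of radii, using at most $N(1+d\ln\ka)$
simulations on average. It therefore estimates both bounds within $\ep$ at a
cost of order $d\,\ep^{-2}\ln\ka$, apart from a logarithm. The grids prescribed
in \cite{BLT,CZA2} also grow linearly with $d$. A cost free of $d$ is obtained
in \cite{CZA3}, but for a different robustness measure, in which the norm of
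the uncertainty is uniformly distributed.

We ask how far the cost of estimating $\underline{\M}$ and $\overline{\M}$ can
be reduced. The question is made precise by the following conventions.

(i) A {\it simulation} is one evaluation of $q$ at a point $(v,\De)$. An
algorithm knows the norm and the distribution of $\V$. It may randomize, and it
may choose both $v$ and $\De$ adaptively.

(ii) An {\it $(\ep,\de)$-algorithm} for a class of functions returns, for each
$q$ in the class, both $\underline{\M}$ and $\overline{\M}$ within $\ep$ with
probability at least $1-\de$. Its {\it complexity} is the supremum over the
class of the expected number of simulations.

(iii) The class $\Q_k$ consists of all $q$ such that, for every $v$ and $y$,
the set $\{\De:q(v,\De)>y\}$ is a union of at most $k$ convex sets.

Thus $\Q_1$ is the class of functions that are quasi-concave in $\De$, and a
quasi-convex $q$ is covered by passing to $1-q$. An example in $\Q_1$ is the
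indicator of a matrix inequality that is affine in $\De$ and depends on $v$ in
any measurable way. Requiring at least one of $k$ such inequalities gives a
member of $\Q_k$. Throughout the paper,
\[
\ka\ge2,\qquad 0<\ep\le\tfrac1{32},\qquad 0<\de\le\tfrac18,\qquad
d^*=\min\{d,\,k/\ep\},
\]
and $c,C$ denote positive absolute constants.

We show that on $\Q_1$, in the worst case over norms and distributions of $\V$,
the least complexity is of order
$(d^*\ep^{-1}\ln\ka+\ep^{-2})\ln\frac1\de$, up to logarithmic factors free of
$d$. In particular it stays bounded as $d\to\infty$. The reason is that $\M$,
although it can fall at a rate proportional to $d$, cannot rise quickly.
Section 2 establishes this fact with the best constant. Section 3 turns it into
an algorithm. Section 4 gives the lower bounds, and shows that neither the
convexity assumption nor the symmetry of the bounding sets can simply be
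dropped. Section 5 concludes, and the proofs are collected in the appendices.

\section{Growth of Expectation}

A narrow peak of $\M$ is expensive to find. If $q$ is the indicator of one
convex set, the Brunn--Minkowski inequality shows that $\M$ is log-concave in
$1/\rho$. Log-concavity alone does not limit the width of the peak, and it is
lost on averaging over $\V$. The following inequality has neither defect.

\begin{theorem}\label{dil}
Let $\mu$ be a probability measure on $\R^d$ with an even log-concave density.
For every convex set $K$ and every $t\ge1$,
\[
\mu(K\setminus tK)\le(t-1)\left(\tfrac12-\mu(K)\right)_+ .
\]
Equality holds, in every dimension, if $\mu$ is uniform over $[-1,1]^d$ and
$K=\{x:x_1\ge a\}$ with $0\le a\le1/t$.
\end{theorem}

The proof is in Appendix A. The theorem gives
$\mu(tK)\ge\frac12-t(\frac12-\mu(K))$ whenever $\mu(K)\le\frac12$, so a
half-space in a cube loses mass fastest under dilation. For Gaussian measure,
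comparisons of this kind with half-spaces go back to Landau and Shepp
\cite{LSh}. For log-concave measures, the sharp dilation inequalities of
\cite{LS,BN,F} concern the enlargement $K+\frac{t-1}2(K-K)$. That set equals
$tK$ when $K=-K$, whereas Theorem \ref{dil} has content only when the origin is
not interior to $K$. We have not found Theorem \ref{dil} in the literature. Its
proof follows the pattern by which Lov\'asz and Simonovits \cite{LS} derive
isoperimetric inequalities for three sets from their localization lemma. The
additional idea is to pair the layer lost under dilation with its reflection in
the origin.

Define a geometric grid by
\begin{equation}\label{grid}
m=\left\lceil\frac{k\ln\ka}{\ep}\right\rceil,\qquad \eta=\frac{\ln\ka}{m},
\qquad \rho_\ell=re^{-\ell\eta},\quad \ell=0,\dots,m .
\end{equation}

\begin{theorem}\label{slope}
For every norm, every $q\in\Q_k$ and all $0<\rho<\rho'$,
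\begin{equation}\label{rise}
\M(\rho')-\M(\rho)\le\frac k2\ln\frac{\rho'}{\rho}.
\end{equation}
For the maximum norm and $k\le2d$, the constant $k/2$ is the best possible.
Moreover, for every norm and every $q\in\Q_k$,
\[
0\le\overline{\M}-\max_\ell\M(\rho_\ell)\le\frac\ep2,\qquad
0\le\min_\ell\M(\rho_\ell)-\underline{\M}\le\frac\ep2 .
\]
\end{theorem}

Appendix B contains the proof. For unrestricted $q$, the constant in
(\ref{rise}) would have to be $d$. Even on $\Q_1$ there is no dimension-free
bound in the other direction, since the indicator of the unit ball has
$\M(\rho)=\rho^{-d}$ for $\rho\ge1$. The grid (\ref{grid}) is therefore too
coarse to reproduce the whole curve, but it captures both extreme values.

\section{Multilevel Sample Reuse}

Ordinary sample reuse on the grid (\ref{grid}) already has a cost bounded in
$d$, of order $d^*\ep^{-2}\ln\ka$ apart from a logarithm. To save up to a
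further factor $1/\ep$, we estimate differences of $q$ along rays. A function
in $\Q_k$ has variation at most $2k$ on every ray, so most of these differences
have small variance. The dyadic telescoping below is borrowed from Heinrich's
multilevel method \cite{H}, and one direction is shared among several radii as
in \cite{CZA3}. We do not know in advance which differences are large, so the
sample sizes are set by a pilot run.

Let $\Th=\U/\|\U\|$ and
\[
g=\left\lceil\frac1{d\eta}\right\rceil,\qquad
n=\left\lfloor\frac mg\right\rfloor,\qquad
J=\lceil\log_2(n+1)\rceil+2,\qquad a_i=\rho_{ig},\quad i=0,\dots,n.
\]
For $i\ge1$, let $2^{b(i)}$ be the largest power of two dividing $i$, and put
$\pi(i)=i-2^{b(i)}$. We use $2(n+1)$ random variables, called {\it
experiments}, each of which has a level between $1$ and $J$:
\begin{align*}
F_i&=q(\V,a_i\U)-q(\V,a_i\Th), && 0\le i\le n, && \text{level } 1,\\
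D_i&=q(\V,a_i\Th)-q(\V,a_{\pi(i)}\Th), && 1\le i\le n, &&
\text{level } b(i)+2,\\
D_0&=q(\V,a_0\Th), && && \text{level } J.
\end{align*}
One copy of an experiment uses a new sample of $(\V,\U)$ and at most two
simulations.

Given $\ell$, let $i=\lfloor\ell/g\rfloor$, let
$\Pi(i)=\{i,\pi(i),\pi(\pi(i)),\dots,0\}$, and define the weight
\[
w_\ell=(a_i/\rho_\ell)^d\;\I\{a_i\|\U\|\le\rho_\ell\},
\]
where $\I$ denotes an indicator. Conditionally on $a_i\|\U\|\le\rho_\ell$, the
pair $(a_i\U,\Th)$ has the distribution of $(\rho_\ell\U,\Th)$. This is the
principle of sample reuse, and it gives
$\E[w_\ell F_i]=\M(\rho_\ell)-\E[q(\V,a_i\Th)]$. By telescoping,
\begin{equation}\label{tele}
\M(\rho_\ell)=\E[w_\ell F_i]+\sum_{h\in\Pi(i)}\E[D_h].
\end{equation}
Put $\Lambda=\ln\frac{4(m+1)}{\de}$. The algorithm has three steps.

\begin{enumerate}
\item For each experiment $X$, with level $j$, generate
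$P_j=\lceil60j\Lambda/\ep\rceil$ independent copies. Let $\widehat\sigma_X$ be
the average of their absolute values.

\item For each experiment $X$, with level $j$, generate
$N_X=P_j+\lceil200J\Lambda\,\widehat\sigma_X/\ep^2\rceil$ new independent
copies.

\item For $\ell=0,\dots,m$, obtain $\widehat\M_\ell$ by replacing each
expectation in (\ref{tele}) with the average over the copies from Step 2.
Return $\min_\ell\widehat\M_\ell$ and $\max_\ell\widehat\M_\ell$.
\end{enumerate}

\begin{theorem}\label{upper}
For every norm and every distribution of $\V$, this procedure is an
$(\ep,\de)$-algorithm for $\Q_k$ with complexity at most
\[
C\left(\frac{d^*\ln\ka}{\ep}+\frac{k\ln^2(4d^*\ln\ka)}{\ep^2}\right)
\ln\frac{k\ln\ka}{\ep\,\de}.
\]
\end{theorem}

This is proved in Appendix C. The numerical constants have not been optimized.

\section{Minimal Complexity}

We now bound the complexity of all algorithms from below, whether or not they
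are based on sample reuse.

\begin{theorem}\label{lower}
Let the norm be the maximum norm and let $\V$ be uniform over $[0,1)$. Every
$(\ep,\de)$-algorithm for $\Q_k$ has complexity at least
\[
c\left(\frac{d^*\ln\ka}{\ep}+\frac1{\ep^2}\right)\ln\frac1\de .
\]
\end{theorem}

The proof is in Appendix D. The second term is the classical cost of estimating
one mean \cite{CEG}. The first comes from cutting thin shells of a cube into
convex pieces, one for each facet.

Theorems \ref{upper} and \ref{lower} differ by a factor of at most
$C\ln^3(k\ep^{-1}\ln\ka)$ if $k=1$, and also for any $k$ if $d\ge k/\ep$. They
agree up to an absolute constant if
\[
d\ge\frac k\ep,\qquad \ln\ka\ge\ln^2\frac k\ep,\qquad
\de\le\frac{\ep}{k\ln\ka}.
\]
In that range the least complexity, in the setting of Theorem \ref{lower}, is
of exact order
\[
\frac{k\ln\ka}{\ep^2}\,\ln\frac1\de .
\]
The number of convex pieces has thus taken the place of the dimension.

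The same method shows that the dimension returns when either hypothesis is
removed.

\begin{theorem}\label{need}
{\rm (i)} For every norm, an $(\ep,\de)$-algorithm for the class of all
indicator functions of $\De$ has complexity at least
$c\,d\,\ep^{-2}\ln\ka\,\ln\frac1\de$.

{\rm (ii)} Let $\V$ be uniform over $[0,1)$, and in the definition of $\M$
replace the unit ball with the simplex $\{\De:\De_i\ge0,\ \sum_i\De_i\le1\}$.
Then an $(\ep,\de)$-algorithm for $\Q_1$ has complexity at least
$c\,d\,\ep^{-1}\ln\ka\,\ln\frac1\de$.
\end{theorem}

Appendix E gives the proof. Part (i) is a routine adaptation of lower bounds
for multi-armed bandits \cite{KCG}, included for comparison. It shows that the
method of \cite{Chen} is optimal for unrestricted $q$, up to a logarithm. It
also shows that recovering $\M$ from another robustness measure by an integral
transform, as proposed in \cite{CZA3}, cannot guarantee a fixed accuracy for
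all requirements at a cost free of $d$.

\section{Conclusion}

For bounded quasi-concave quantities, we have determined the worst-case cost of
robust estimation up to logarithmic factors free of the dimension. Up to those
factors, the cost stops growing once $d$ reaches $1/\ep$, while for arbitrary
quantities it is linear in $d$. The difference is explained by a sharp dilation
inequality for even log-concave measures. We have not settled whether the
logarithmic factors in Theorem \ref{upper} are needed, or whether particular
norms, such as the Euclidean norm, allow a smaller cost.

\appendix

\section{Proof of Theorem \ref{dil}}

We use the localization lemma of Lov\'asz and Simonovits \cite{LS}.

\begin{lemma}\label{loc}
Let $f_+$ and $f_-$ be lower semicontinuous integrable functions on $\R^d$ with
positive integrals. Then there are points $x_0,x_1\in\R^d$ and an affine
function $\lambda:[0,1]\to[0,\infty)$ such that, for both signs,
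\[
\int_0^1\lambda(s)^{d-1}f_\pm\big((1-s)x_0+sx_1\big)\,ds>0 .
\]
\end{lemma}

\begin{lemma}\label{layer}
Let $\mu$ be as in Theorem \ref{dil}. Let $W$ be an open convex set such that
$0\notin W$ and $zW\subset W$ for all $z\ge1$. Then
$\mu(W\setminus tW)\le(t-1)(\frac12-\mu(W))$ for all $t>1$.
\end{lemma}

\begin{pf}
Since $W$ is convex and omits the origin, it is disjoint from $-W$. Put
\[
\tau=\frac{t-1}2,\qquad S=W\setminus t\overline W,\qquad
G=\R^d\setminus\big(W\cup(-W)\big).
\]
The set $S$ is open, the set $G$ is closed, and $\mu(G)=1-2\mu(W)$. Boundaries
of convex sets are null, so $\mu(S)=\mu(W\setminus tW)$. The claim is therefore
$\mu(S)\le\tau\mu(G)$. Suppose that it fails.

Let $\varphi$ be the upper semicontinuous log-concave version of the density.
It is continuous on the interior $O$ of its support, and $\mu(O)=1$. The two
functions
\[
f_\pm=\varphi\,\I_{(\pm S)\cap O}-\tau\varphi\,\I_G
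\]
are lower semicontinuous. Both have positive integrals, because
$\mu(-S)=\mu(S)$. Take $x_0,x_1,\lambda$ from Lemma \ref{loc}, and write
$x(s)=(1-s)x_0+sx_1$ for $s\in\R$. Let $w(s)=\lambda(s)^{d-1}\varphi(x(s))$ on
$[0,1]$ and $w(s)=0$ elsewhere. Then $w$ is log-concave on $\R$ and, for both
signs,
\begin{equation}\label{needle}
\int_{\{s:\,x(s)\in\pm S\}}w(s)\,ds>\tau\int_{\{s:\,x(s)\in G\}}w(s)\,ds .
\end{equation}
In particular, $I_\pm=\{s\in\R:x(s)\in\pm W\}$ are disjoint nonempty open
intervals. Exchanging $W$ and $-W$ if necessary, we may assume that $I_-$ lies
to the left of $I_+$. Let $\alpha=\sup I_-$ and $\beta=\inf I_+$. Then
$\alpha\le\beta$, and $x(s)\in G$ for $\alpha\le s\le\beta$.

Let $s>\beta+\tau(\beta-\alpha)$. Choosing $\alpha'\in I_-$ close to $\alpha$
and $\beta'\in I_+$ close to $\beta$, we can write
$s=\beta'+z(\beta'-\alpha')$ with $z>\tau$. Both $x(\beta')$ and $-x(\alpha')$
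belong to the convex set $W$. Hence
\[
x(s)=(1+z)\,x(\beta')+z\,\big(-x(\alpha')\big)\in(1+2z)W\subset tW,
\]
and so $x(s)\notin S$. The same argument applies to $-W$ on the left.
Consequently,
\[
\{s:x(s)\in S\}\subset\big(\beta,\,\beta+\tau(\beta-\alpha)\big],\qquad
\{s:x(s)\in-S\}\subset\big[\alpha-\tau(\beta-\alpha),\,\alpha\big).
\]
These sets are nonempty by (\ref{needle}), so $\alpha<\beta$.

Let $\overline w$ be the average of $w$ over $[\alpha,\beta]$. The right side
of (\ref{needle}) is at least $\tau(\beta-\alpha)\overline w$, while each
integral on the left is taken over a set of length at most
$\tau(\beta-\alpha)$. Thus there are $s_-<\alpha$ and $s_+>\beta$ with
$w(s_\pm)>\overline w$. By log-concavity,
$w\ge\min\{w(s_-),w(s_+)\}>\overline w$ on all of $[\alpha,\beta]$. This
contradicts the definition of $\overline w$.
\end{pf}

To deduce the theorem, let $t>1$. Since the boundary of $K$ is null, we may
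assume that $K$ is open and nonempty. If $0\in K$, then $K\subset tK$ and there
is nothing to prove. Otherwise $W=\bigcup_{z\ge1}zK$ is open and convex, and it
satisfies the hypotheses of Lemma \ref{layer}.

If $x\in K\cap tW$, then $x/(tz)\in K$ for some $z\ge1$. The point $x/t$ lies
between $x/(tz)$ and $x$, so it belongs to $K$. This shows that
$K\setminus tK\subset W\setminus tW$. As $K\subset W$, we obtain
\[
\mu(K\setminus tK)\le(t-1)\left(\tfrac12-\mu(W)\right)
\le(t-1)\left(\tfrac12-\mu(K)\right).
\]
In the example of the cube, both sides are equal to $(t-1)a/2$.

\section{Proof of Theorem \ref{slope}}

Let $\mu$ be the distribution of $\U$, which has an even log-concave density.
With $A_{v,y}=\{\De:q(v,\De)>y\}$, Fubini's theorem gives
\[
\M(\rho)=\E\int_0^1\mu(A_{\V,y}/\rho)\,dy .
\]
Fix $v$ and $y$, let $t=\rho'/\rho$, and write
$A_{v,y}/\rho'=K_1\cup\dots\cup K_k$ with each $K_j$ convex, possibly empty.
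Then $A_{v,y}/\rho=tK_1\cup\dots\cup tK_k$. By Theorem \ref{dil},
\[
\mu(A_{v,y}/\rho')-\mu(A_{v,y}/\rho)\le\sum_{j=1}^k\mu(K_j\setminus tK_j)
\le\frac k2(t-1).
\]
Integration yields $\M(\rho')-\M(\rho)\le\frac k2(t-1)$. Applying this to $p$
consecutive intervals of ratio $t^{1/p}$ improves the bound to
$\frac k2\,p\,(t^{1/p}-1)$. Letting $p\to\infty$ proves (\ref{rise}).

For sharpness, take the maximum norm and let $q$ be the indicator of the union
of $k$ of the $2d$ half-spaces $\{\pm\De_i>1\}$. Then $\M(1)=0$. At radius
$\rho>1$, each half-space has probability $\frac12(1-1/\rho)$ and each pairwise
intersection has probability $O((\rho-1)^2)$. Hence $\M(\rho)/\ln\rho\to k/2$
as $\rho\downarrow1$.

Finally, $k\eta\le\ep$. For $\rho_{\ell+1}\le\rho\le\rho_\ell$, inequality
(\ref{rise}) therefore gives
\[
\M(\rho_\ell)-\frac\ep2\le\M(\rho)\le\M(\rho_{\ell+1})+\frac\ep2,
\]
which implies the last assertion.

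\section{Proof of Theorem \ref{upper}}

For an experiment $X$, write $\sigma_X=\E|X|$. Since $|X|\le1$, we have
$\E[X^2]\le\sigma_X$.

\begin{lemma}\label{var}
There are at most $8(n+1)2^{-j}$ experiments of level $j$. If $q\in\Q_k$, the
sum of $\sigma_X$ over the experiments of any one level is at most $4k$.
\end{lemma}

\begin{pf}
Level $1$ has $n+1$ experiments. A level $j$ with $1<j<J$ has at most
$n/2^{j-2}$. Level $J$ has only $D_0$, and $2^J\le8(n+1)$. This proves the
first claim.

Fix $v$ and a unit vector $\theta$, and let $f(s)=q(v,s\theta)$ for $s>0$. Each
set $\{s:f(s)>y\}$ is a union of at most $k$ intervals, so its indicator has
total variation at most $2k$. Since $f(s)=\int_0^1\I\{f(s)>y\}\,dy$, it follows
that
\begin{equation}\label{tv}
\sum_i|f(s_i')-f(s_i)|\le2k
\end{equation}
whenever the intervals $[s_i,s_i']$ have disjoint interiors.

For $1<j<J$, the intervals $[a_i,a_{\pi(i)}]$ with $b(i)=j-2$ are disjoint, and
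(\ref{tv}) bounds the sum for level $j$ by $2k$. For level $J$ the sum is at
most $1$.

For level $1$, note that $\xi=-\ln\|\U\|$ is exponential with mean $1/d$. Put
$p=\lceil\xi/(g\eta)\rceil$, so that $a_{i+p}\le a_i\|\U\|$ whenever
$i+p\le n$. The intervals $[a_i\|\U\|,a_i]$ with $i$ in one residue class
modulo $p$ then have disjoint interiors. By (\ref{tv}), $\sum_i|F_i|\le2kp$.
Since $\E[p]\le1+1/(dg\eta)\le2$, the sum for level $1$ is at most $4k$.
\end{pf}

We first check the accuracy. Let $X$ have level $j$. The Chernoff bound for
variables in $[0,1]$ gives
$\Pr\{\widehat\sigma_X<\sigma_X/2\}\le\exp(-P_j\sigma_X/8)$. Hence
\begin{equation}\label{pilot}
\sigma_X\le2\widehat\sigma_X+\frac{8\Lambda}{P_j}
\end{equation}
fails with probability at most $e^{-\Lambda}$; it cannot fail at all if
$\sigma_X\le8\Lambda/P_j$. There are at most $2(m+1)$ experiments, so
(\ref{pilot}) holds for all of them with probability at least $1-\de/2$.

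Condition on an outcome of Step 1 for which this is so. The numbers $N_X$ are
now fixed, and
\[
\frac{\sigma_X}{N_X}\le\frac{2\widehat\sigma_X}{N_X}+\frac{8\Lambda}{P_j^2}
\le\frac{\ep^2}{\Lambda}\left(\frac1{100J}+\frac1{450j^2}\right).
\]
Fix $\ell$. The experiments in (\ref{tele}) have distinct levels, and
$0\le w_\ell\le e^{d\eta(g-1)}\le e$. Therefore
$\widehat\M_\ell-\M(\rho_\ell)$ is a sum of independent centered variables
whose total variance $s^2$ satisfies
\[
s^2\le\frac{e^2\ep^2}{\Lambda}\sum_{j=1}^J
\left(\frac1{100J}+\frac1{450j^2}\right)\le0.102\,\frac{\ep^2}{\Lambda}.
\]
Each of these variables is bounded in absolute value by
$B=2e/P_1\le0.091\,\ep/\Lambda$. Bernstein's inequality yields
\[
\Pr\left\{|\widehat\M_\ell-\M(\rho_\ell)|\ge\frac\ep2\right\}
\le2\exp\left(-\frac{\ep^2/4}{2s^2+B\ep/3}\right)\le2e^{-\Lambda}.
\]
The sum of these bounds over $\ell=0,\dots,m$ is $\de/2$. Thus, with
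unconditional probability at least $1-\de$, every $\widehat\M_\ell$ is within
$\ep/2$ of $\M(\rho_\ell)$. By Theorem \ref{slope}, both outputs are then
within $\ep$ of their targets.

It remains to count the simulations. For an experiment of level $j$,
\[
P_j+N_X\le\frac{121j\Lambda}{\ep}+\frac{200J\Lambda\,\widehat\sigma_X}{\ep^2},
\qquad \E[\widehat\sigma_X]=\sigma_X .
\]
By Lemma \ref{var}, the levels of all experiments add up to at most $16(n+1)$,
and $\sum_X\sigma_X\le4kJ$. Each copy costs at most two simulations, so the
complexity is at most
\[
\frac{3872(n+1)\Lambda}{\ep}+\frac{1600kJ^2\Lambda}{\ep^2}.
\]
Now $n\le m\le2k\ep^{-1}\ln\ka$ and $n\le md\eta=d\ln\ka$. Hence
$n+1\le4d^*\ln\ka$, $J\le C\ln(4d^*\ln\ka)$ and
$\Lambda\le C\ln\frac{k\ln\ka}{\ep\de}$. The stated bound follows.

\section{Proof of Theorem \ref{lower}}

We begin with a standard change of measure argument, as in \cite{KCG}. Let
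$\mathrm{kl}(x,y)$ be the relative entropy of the Bernoulli distribution with
mean $x$ with respect to the one with mean $y$.

\begin{lemma}\label{change}
Let $\PP_0,\dots,\PP_s$ be finitely supported distributions on the
$\{0,1\}$-valued members of a class of functions, and let $S_1,\dots,S_s$ be
disjoint Borel subsets of $\R^d$. Suppose that there are $\theta\in\R$ and
$\gamma>0$ such that the following hold for $j=1,\dots,s$.

{\rm (a)} $\PP_0\{\overline{\M}\le\theta\}\ge1-\de$ and
$\PP_j\{\overline{\M}>\theta+2\ep\}\ge1-\de$.

{\rm (b)} Given any finite list of simulation results of positive
$\PP_0$-probability, and any $(v,\De)$, the conditional probabilities $p_0$ and
$p_j$ of $\{q(v,\De)=1\}$ under $\PP_0$ and $\PP_j$ satisfy
$\mathrm{kl}(p_0,p_j)\le\gamma\,\I\{\De\in S_j\}$.

Then every $(\ep,\de)$-algorithm for the class has complexity at least
$\frac{s}{4\gamma}\ln\frac1\de$.
\end{lemma}

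\begin{pf}
Draw $q$ from $\PP_j$ and run the algorithm; denote the joint distribution by
$\PP_j$ as well. Let $T_j$ be the number of simulations with $\De\in S_j$. Let
$A_t$ be the event that the algorithm stops within $t$ simulations and that its
estimate of $\overline{\M}$ is at most $\theta+\ep$. Put $A=\bigcup_tA_t$. By
(a), $\PP_0(A)\ge1-2\de$ and $\PP_j(A)\le2\de$.

Apply the chain rule for relative entropy to the random seed of the algorithm
and its first $t$ results. By (b) and the data processing inequality,
$\mathrm{kl}(\PP_0(A_t),\PP_j(A_t))\le\gamma\,\E_0[T_j]$. Letting $t\to\infty$
and using $\de\le\frac18$, we get
\[
\gamma\,\E_0[T_j]\ge\mathrm{kl}(1-2\de,2\de)=(1-4\de)\ln\frac{1-2\de}{2\de}
\ge\frac12\ln\frac3{8\de}\ge\frac14\ln\frac1\de .
\]
The sets $S_j$ are disjoint, so the complexity is at least $\sum_j\E_0[T_j]$.
\end{pf}

It suffices to obtain each of the two terms of the theorem separately. In both
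constructions, the range $[0,1)$ of $\V$ is divided into $H$ equal intervals,
where $H$ is sufficiently large.

For the first term, put
\[
u=\left\lfloor\min\left\{d,\frac{k}{32\ep}\right\}\right\rfloor,\qquad
s=\lfloor u\log_2\ka\rfloor+1,\qquad r_j=r\,2^{-(j-1)/u}.
\]
Then $u\ge\max\{1,d^*/64\}$, $s\ge u\ln\ka$, and $r_1,\dots,r_s$ lie in
$[r/\ka,r]$. The shells
\[
S_j=\Big\{\De:r_{j+1}<\max_{i\le u}|\De_i|\le r_j\Big\},\qquad j=1,\dots,s,
\]
are disjoint. The shell $S_j$ contains the $2u$ disjoint convex {\it pieces}
\[
\big\{\De:\ r_{j+1}<\zeta\De_i\le r_j,\ \ |\De_{i'}|<\zeta\De_i
\text{ for all } i'\le u,\ i'\ne i\big\},\qquad i\le u,\quad\zeta=\pm1,
\]
which cover it up to a null set. Since $\Pr\{r_j\U\in S_j\}=\frac12$, the
vector $r_j\U$ falls into each piece with probability $1/(4u)$.

Under $\PP_0$, let $q$ be identically zero. To define $\PP_j$, put
\[
k'=\min\{k,2u\},\qquad \beta=\frac{12\ep u}{k'}
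=\max\left\{\frac{12\ep u}{k},\,6\ep\right\}\le\frac12 .
\]
Independently for each of the $H$ intervals, declare the interval active with
probability $\beta$, and choose $k'$ of the pieces of $S_j$ uniformly at
random. Let $q(v,\De)=1$ if the interval containing $v$ is active and $\De$
lies in one of its chosen pieces, and let $q(v,\De)=0$ otherwise. Then
$q\in\Q_k$.

Under $\PP_j$, the value $\M(r_j)$ is $k'/(4u)$ times the fraction of active
intervals. It tends in probability to $\beta k'/(4u)=3\ep$ as $H\to\infty$. So
(a) holds with $\theta=0$ for large $H$.

In (b), all earlier results are zero and $p_0=0$. If $\De\notin S_j$, then
$p_j=0$ too. Let $\De\in S_j$. By independence, only the earlier simulations in
the interval containing $v$ matter. They all return zero with probability at
least $1-\beta\ge\frac12$. The unconditional probability of $q(v,\De)=1$ is at
most $\beta k'/(2u)=6\ep$. Hence $p_j\le12\ep$, and
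$\mathrm{kl}(0,p_j)=-\ln(1-p_j)\le24\ep$. Lemma \ref{change} now bounds the
complexity from below by
\[
\frac{u\ln\ka}{96\,\ep}\ln\frac1\de\ge c\,\frac{d^*\ln\ka}{\ep}\ln\frac1\de .
\]

For the second term, take $s=1$ and $S_1=\R^d$. Let $q(v,\De)$ be a bit that
depends only on the interval containing $v$, so that $q\in\Q_1\subset\Q_k$. The
$H$ bits are independent, with mean $\frac12$ under $\PP_0$ and $\frac12+8\ep$
under $\PP_1$. For large $H$, (a) holds with $\theta=\frac12+\ep$. A simulation
either repeats a known bit or reveals a new one, so (b) holds with
$\gamma=256\ep^2$, because
\begin{equation}\label{bits}
\mathrm{kl}\left(\tfrac12,\tfrac12+8\ep\right)=-\tfrac12\ln(1-256\ep^2)
\le256\ep^2 .
\end{equation}
Lemma \ref{change} gives the lower bound $c\,\ep^{-2}\ln\frac1\de$, and the
theorem follows.

\section{Proof of Theorem \ref{need}}

In both parts, let $s=\lfloor d\log_2\ka\rfloor+1\ge d\ln\ka$ and
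$r_j=r\,2^{-(j-1)/d}$. Let $B_j$ be the ball, or the simplex, scaled by $r_j$,
and put $S_j=B_j\setminus B_{j+1}$. Then $S_j$ has half the volume of $B_j$,
and $r_1,\dots,r_s$ lie in $[r/\ka,r]$.

(i) Divide each of $S_1,\dots,S_s$ and $B_{s+1}$ into $H$ Borel cells of equal
volume. Let $q$ vanish outside $B_1$ and equal an independent random bit on
each cell. Under $\PP_0$ all bits have mean $\frac12$. Under $\PP_j$ the bits
in $S_j$ have mean $\frac12+8\ep$ and the others have mean $\frac12$.

For each fixed $\rho\in[r/\ka,r]$, the variance of $\M(\rho)$ tends to zero as
$H\to\infty$. Moreover, every $q$ with values in $[0,1]$ satisfies
$|\M(\rho')-\M(\rho)|\le1-(\rho/\rho')^d$ for $\rho<\rho'$, so the functions
$\M$ are equicontinuous on $[r/\ka,r]$. It follows that
$\overline{\M}\to\frac12$ in probability under $\PP_0$, while
$\M(r_j)\to\frac12+4\ep$ in probability under $\PP_j$. Thus condition (a) of
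Lemma \ref{change} holds with $\theta=\frac12+\ep$ for large $H$. By
(\ref{bits}), condition (b) holds with $\gamma=256\ep^2$. The lemma gives the
assertion.

(ii) For the simplex, each shell
$S_j=\{\De:\De_i\ge0,\ r_{j+1}<\sum_i\De_i\le r_j\}$ is itself convex. Let
$q=0$ under $\PP_0$. Under $\PP_j$, divide $[0,1)$ into $H$ equal intervals and
make each active independently with probability $6\ep$. Let $q(v,\De)=1$
exactly when $v$ lies in an active interval and $\De\in S_j$. Then $q\in\Q_1$,
and $\M(r_j)\to3\ep$ in probability, so (a) holds with $\theta=0$ for large
$H$. In (b) we have $p_0=0$ and $p_j\le6\ep\,\I\{\De\in S_j\}$, so we may take
$\gamma=12\ep$. Lemma \ref{change} again gives the assertion.

\begin{thebibliography}{99}

\bibitem{BL} B. R. Barmish and C. M. Lagoa, ``The uniform distribution: a
rigorous justification for its use in robustness analysis,'' {\it Mathematics
of Control, Signals, and Systems}, vol. 10, pp. 203--222, 1997.

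\bibitem{BLT} B. R. Barmish, C. M. Lagoa and R. Tempo, ``Radially truncated
uniform distributions for probabilistic robustness of control systems,'' {\it
Proceedings of the American Control Conference}, pp. 853--857, 1997.

\bibitem{BN} S. G. Bobkov and F. L. Nazarov, ``Sharp dilation-type inequalities
with fixed parameter of convexity,'' {\it Zapiski Nauchnykh Seminarov POMI},
vol. 351, 2007.

\bibitem{CEG} R. Canetti, G. Even and O. Goldreich, ``Lower bounds for sampling
algorithms for estimating the average,'' {\it Information Processing Letters},
vol. 53, pp. 17--25, 1995.

\bibitem{Chen} X. Chen, ``Robust estimation of mean values,'' arXiv:0810.4727,
2008.

\bibitem{CZA1} X. Chen, K. Zhou and J. L. Aravena, ``Fast construction of
robustness degradation function,'' arXiv:0805.1570.

\bibitem{CZA2} X. Chen, K. Zhou and J. L. Aravena, ``Probabilistic robustness
analysis --- risks, complexity and algorithms,'' arXiv:0707.0828.

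\bibitem{CZA3} X. Chen, K. Zhou and J. L. Aravena, ``A statistical theory for
the analysis of uncertain systems,'' arXiv:0707.0823.

\bibitem{F} M. Fradelizi, ``Concentration inequalities for $s$-concave measures
of dilations of Borel sets and applications,'' {\it Electronic Journal of
Probability}, vol. 14, pp. 2068--2090, 2009.

\bibitem{H} S. Heinrich, ``Multilevel Monte Carlo methods,'' {\it Large-Scale
Scientific Computing}, Lecture Notes in Computer Science, vol. 2179,
pp. 58--67, 2001.

\bibitem{KCG} E. Kaufmann, O. Capp\'e and A. Garivier, ``On the complexity of
best-arm identification in multi-armed bandit models,'' {\it Journal of Machine
Learning Research}, vol. 17, pp. 1--42, 2016.

\bibitem{LSh} H. J. Landau and L. A. Shepp, ``On the supremum of a Gaussian
process,'' {\it Sankhy\=a, Series A}, vol. 32, pp. 369--378, 1970.

\bibitem{LS} L. Lov\'asz and M. Simonovits, ``Random walks in a convex body and
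an improved volume algorithm,'' {\it Random Structures and Algorithms}, vol. 4,
pp. 359--412, 1993.

\end{thebibliography}

\end{document}
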